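# Learning Long Paths from Third Order Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise linear path in $\mathbb R^d$ with at most $d$ independent steps is determined by its third order signature tensor. We show that, for Gaussian steps, efficient recovery is possible up to nearly $d^2$ steps. A polynomial time algorithm finds all $m\le d^{2-\varepsilon}$ steps, in order, to any fixed relative accuracy. The exponent $2$ is optimal, even with unlimited computation. By contrast, the known efficient algorithms for decomposing a random tensor of order three stop at rank $d^{3/2}$.

## 1. Introduction

The signature of a path in $\mathbb R^d$ is its sequence of iterated integrals [4]. Applications keep only a few terms, and it is natural to ask how much of the path can be retrieved from them. The third term has $d^3$ entries, so it has room for a piecewise linear path with on the order of $d^2$ steps. We show that an efficient algorithm can use nearly all of that room.

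We start from the work of Pfeffer, Seigal and Sturmfels [13], which builds on [1]. They prove that a path with $m\le d$ linearly independent steps is determined by its third signature. They discuss the conjecture that uniqueness persists for $m<\frac13d^2+\frac12d+\frac16$, and they test numerical optimization on Gaussian paths with $m\le d$. Schmitz [14] gives an exact algorithm for $m=d$ that takes $O(d^4)$ expected operations. These results rely on the congruence action of invertible matrices, which is unavailable for $m>d$. Other inversion methods [3, 10, 11] use signatures of arbitrarily high order. We know of no published guarantee for efficient recovery from order three when $m/d$ is large.

Our main theorem provides such a guarantee for Gaussian paths with $m\le d^{2-\varepsilon}$. Every step is recovered up to an arbitrarily small fixed relative error. We also show that no estimator does appreciably better than zero when $m\gg d^2\log d$. The statistical and computational thresholds therefore have the same exponent. The theorem concerns approximate recovery, and it does not settle the algebraic conjecture above.

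Tensor decomposition suggests a different answer. The third signature of an $m$-step path has rank $O(m)$; see [7]. A sum of $m$ random rank one tensors is identifiable up to $m\asymp d^2$. However, polynomial time algorithms reach only $m\approx d^{3/2}$ [12], low degree polynomials fail beyond this point [17], and the algorithm of [18] goes polynomially further only in subexponential time.

Paths escape this barrier because they can be learned from coarse to fine. Given a polygon that approximates the path, we subtract its contribution to the signature outside a time window. This exposes the window, and lets us double the resolution there. The scheme is akin to frequency marching [2] and spatial coupling [6]. We also borrow randomized range finding [8] and the use of fresh samples in each iteration [9]. Here the samples are the coordinates of the path.

Section 2 states the main theorem and proves the converse. Section 3 introduces our approximating polygons, called skeletons. Section 4 isolates a long window, and Section 5 passes from it to short intervals. Section 6 doubles the resolution of a skeleton. Section 7 extracts the individual steps.

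## 2. Random Paths and their Recovery Threshold

Let $X$ be a $d\times m$ matrix with columns $x_1,\dots,x_m$. The path with these steps has third signature
$$\sigma^{(3)}(X)=[\![C_{\rm axis};X,X,X]\!]=\sum_{i<j<k}x_i\otimes x_j\otimes x_k+\frac12\sum_{i<j}\big(x_i^{\otimes2}\otimes x_j+x_i\otimes x_j^{\otimes2}\big)+\frac16\sum_ix_i^{\otimes3}.$$
As in the experiments of [13], the entries of $X$ are independent $N(0,1)$ variables.

**Theorem 2.1.** *Fix $\varepsilon,\tau\in(0,1)$. There is a randomized algorithm, with running time polynomial in $d$, that takes $m\le d^{2-\varepsilon}$ and $\sigma^{(3)}(X)$ as input and returns $x_1^*,\dots,x_m^*$ with*
$$|x_j^*-x_j|\le\tau|x_j|\qquad\text{for all }j=1,\dots,m.$$
*Its failure probability decays faster than any power of $1/d$.*

We count operations on real numbers. The algorithm uses linear algebra, searches over nets of bounded dimension, and semidefinite feasibility problems of polynomial size. The latter have bounded variables, and enlarging the constants in their inequalities provides slack. We make no claim that the constants are practical.

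**Proposition 2.2.** *There is an absolute constant $C$ such that, for $m\ge2$, every measurable function $X^*$ of $\sigma^{(3)}(X)$ satisfies $\mathbb E\|X^*-X\|_F^2\ge md-Cd^3\log m$.*

*Proof.* The map $F=6\sigma^{(3)}$ is cubic with integer coefficients. Let $k\le d^3$ be its generic rank. Choose $k$ entries $F_0$ and $k$ variables $u$ whose Jacobian minor $\Delta$ is nonzero, and let $v$ be the other variables.

All entries of $F$ are algebraic over $F_0$. So, almost surely, they are constant on each of the at most $3^k$ irreducible components of the fiber of $F_0$. By Bézout's theorem, $u\mapsto F_0$ is at most $3^k$-to-one where $\Delta\neq0$. With $h$ denoting differential entropy, the mutual information satisfies
$$I(v;F)\le h(F_0)-h(F_0\mid v)+k\log3\le h(F_0)-h(u)-\mathbb E\log|\Delta|+2k\log3 .$$
Second moments give $h(F_0)\le Ck\log m$. For a standard Gaussian $z$ we have $\mathbb E\log|z-\alpha|\ge-C$ uniformly in $\alpha\in\mathbb C$. Factor $\Delta$ in one variable and repeat with the leading coefficient. This ends at a nonzero integer, so $\mathbb E\log|\Delta|\ge-2Ck$. Hence $I=I(v;F)=O(k\log m)$. The Gaussian rate-distortion bound [5] gives a squared error on $v$ of at least $(md-k)e^{-2I/(md-k)}\ge md-k-2I$. ∎

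The remaining sections prove Theorem 2.1.

## 3. Samples and Skeletons

Constants called $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\varepsilon$. The symbol $\prec$ allows an extra power of $\log d$. We take $d$ large. Each probabilistic estimate below fails with probability smaller than any power of $1/d$, so polynomially many of them hold at once.

### Stages

The shuffle relations [13, Section 2] give the first two signatures from the third. By Chen's identity we may therefore extend the path by Gaussian steps that we generate ourselves. In particular, we may assume $m\ge d$. Let $\rho_1$ be the power of two with $1\le m/\rho_1<2$. We attach $\rho_1\lceil d^{\varepsilon/2}\rceil$ steps at each end and call them the *padding*.

The algorithm runs through stages $\rho=\rho_1,\rho_1/2,\dots,\rho_0$, where $\rho_0$ is a constant. At stage $\rho$ each step lasts time $1/\rho$, and space is scaled by $\rho^{-1/2}$. The padded path starts at the origin and is defined on $[0,N]$, where $d^{\varepsilon/2}\le N\lesssim d^{2-\varepsilon/2}$. Round $N^{\varepsilon/100}$ up to a power of two $L$, round $L\sqrt N$ up to a power of two $r$, and set
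$$H=Lr,\qquad \delta=L^{-1},\qquad \omega=L^{1/4}r^{-1/2},\qquad n=\lfloor d/\log^2d\rfloor .$$
Then
$$n\ge HL^{10},\qquad N\le H^2,\qquad (N/H)\,\omega^2\asymp L^{-5/2}. \tag{1}$$
The first inequality is where $m\le d^{2-\varepsilon}$ enters.

Let $\mathcal F$ be the space of continuous functions on $[0,N]$ that are linear on each step. The ends of steps are the *lattice times*. We write $\bar f$ for the function whose value on each step is the average of $f$ there. Put
$$\|f\|_{(\ell)}^2=\|f'\|_2^2+\ell^{-2}\|f\|_2^2,\qquad \|f\|=\|f\|_{(H)} .$$
Functionals on $\mathcal F$ carry the norm dual to $\|\cdot\|$, unless another is indicated.

The coordinates of the path are independent standard Gaussian vectors in $\{f\in\mathcal F:f(0)=0\}$, for the *energy norm* $\|f'\|_2$. If $a,f,h$ are given linear combinations of the coordinates and the constant $1$, then the signature gives us $\int af\,{\rm d}h$.

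### Samples

We reserve half of the coordinates and split the others into blocks of size $2n$. Each stage uses up $O(1)$ blocks, so the supply suffices. Tasks that run in parallel share their blocks.

A linear functional on $\mathcal F$ is *known* if it depends only on the blocks used so far, and we have computed its values on $1$ and on all unused coordinates. Thus we can evaluate it, although we do not have its coefficients. Known functionals are independent of unused blocks. We always condition on the used blocks.

Let $\mathcal H\subset\{f(0)=0\}$ be cut out by at most $n$ known functionals, with the energy norm. In a fresh block, choose $n$ orthonormal combinations of coordinates on which these functionals vanish, using only their values. The combinations $Z_1,\dots,Z_n$ are independent standard Gaussians in $\mathcal H$. The first $q$ form a *sample* of $\mathcal H$, with $q=n$ unless stated otherwise. A *sample function* is $f=q^{-1/2}\sum c_iZ_i$, and we set $|f|_*=|c|$.

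We use three standard facts. The first is Chevet's inequality with Gaussian concentration, and the second follows from the singular value bounds for Gaussian matrices [16]. The third is the bound for matrix Gaussian series [15, Theorem 1.5].

**Lemma 3.1.** *Let $q\ge H$.*

(a) *For a fixed linear map $B$ from $\mathcal H$ to a Hilbert space, with probability at least $1-2e^{-q}$, all sample functions satisfy $|Bf|\lesssim(\|B\|_{\rm op}+q^{-1/2}\|B\|_{\rm HS})|f|_*$.*

(b) *Fix $V\subset\mathcal H$ with $\dim V\le q/100$. The map $v\mapsto q^{-1/2}(\langle v,Z_i\rangle)_i$ preserves norms on $V$ up to a factor $2$, and up to $1+o(1)$ if $\dim V=o(q)$. The sample function of least norm with orthogonal projection $v\in V$ is $v+\zeta(v)$, where $\zeta(v)=q^{-1/2}\sum c_i(v)Z_i^\perp$. Here $c$ is linear, $|c(v)|\le2|v|$, and the $Z_i^\perp$ are independent standard Gaussians in $V^\perp$, independent of $c$.*

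(c) *A centered Gaussian matrix $T$ of polynomial size satisfies $\|T\|^2\prec\|\mathbb E\,T^{\mathsf T}T\|+\|\mathbb E\,TT^{\mathsf T}\|$.*

By (b), a fresh block gives the $\mathcal H^*$ inner product on any $o(n)$-dimensional space of known functionals, up to a factor $1+o(1)$. This is how we compute norms of known functionals.

### Skeletons

Consider lattice times $0=t_0<t_1<\dots<t_M=N$ with gaps in $[1,3]$. We call them *nodes*, and the gaps *cells*. Every $r$th node is a *grid node*. We group the cells into *windows* of $H$ cells. The last node is a grid node, and leftover cells join the last grid interval and window.

For a window $I$, let $I^s$ be $I$ together with $s$ windows on each side. A window is *active* if it is within $1000$ windows of the unknown part of the path. For active $I$, let $u_I$ equal $1$ on $I^1$ and $0$ outside $I^2$. In between, it is linear on each grid interval and changes there by $1/L$.

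**Definition 3.2.** Let $\varepsilon_0$ be a small constant. A *skeleton* consists of nodes $t_k$, including the two ends of the unknown part, and known functionals $v_k$ with $v_k(1)=1$. The errors $e_k(g)=v_k(g)-g(t_k)$ vanish at nodes in the closure of the padding. They satisfy the following for all $g\in\mathcal F$.

- **(S1)** $\sum_ke_k(g)^2\le\varepsilon_0^2\|g\|^2$.
- **(S2)** We have $e_k=e_k^{\rm near}+e_k^{\rm far}$, where $e_k^{\rm near}(g)$ depends only on $g$ within distance $25H$ of $t_k$, and $\sum_ke_k^{\rm far}(g)^2\le\delta^2\|g\|^2$.
- **(S3)** $\sum_{t_k\in K}e_k^{\rm far}(u_I)^2\le\omega^2/H$ for all windows $K$ and all active $I$.

The algorithm holds the $v_k$ but not the times $t_k$. At stage $\rho_1$ we have a skeleton without errors, in which the unknown part is a single cell and all other cells have length one.

Let $\hat f$ be linear on cells with values $v_k(f)$ at the nodes, and put $Ef=f-\hat f$. The letter $Q$ denotes either of the maps $f\mapsto Ef$ and $f\mapsto\hat f'$. The letter $K$ always denotes a window. Condition (S1) and the one-dimensional Sobolev inequalities give
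$$\|\hat f\|+\|Qf\|_2+\|Qf\|_\infty\lesssim\|f\|,\qquad \sum_K\|f\|^2_{L^\infty(K)}\lesssim H\|f\|^2 .$$
For a fixed function $y$, we deduce these bounds for maps from $\mathcal F$ to $L^2$:
$$\begin{array}{lll} f\mapsto y\,Qf: & \|\cdot\|_{\rm op}\lesssim\|y\|_\infty, & \|\cdot\|_{\rm HS}\lesssim\|y\|_2,\\[2pt] f\mapsto yf\ \text{ or }\ y\hat f: & \|\cdot\|_{\rm op}\lesssim\sqrt H\max_K\|y\|_{L^2(K)}, & \|\cdot\|_{\rm HS}\lesssim\sqrt H\|y\|_2.\end{array} \tag{2}$$

A *pinned space* is $\{f:v_k(f)=0\text{ for }k\in\mathcal N\}$. Here the set $\mathcal N$ of *pins* contains both end nodes, has gaps $O(H)$, and has at most $n$ elements. On a pinned space, $\|f\|\asymp\|f'\|_2$ by (S1) and Poincaré's inequality.

**Lemma 3.3.** (a) *For $F\in\mathcal F$ and any set $\mathcal N$ of nodes, there is a combination $p$ of the hat functions at $\mathcal N$ with $v_k(F+p)=F(t_k)$ on $\mathcal N$. Its coefficient vector has norm $\lesssim\varepsilon_0\|F\|$. If $\mathcal N$ consists of grid nodes, we may use the hat functions of the grid, and then $\|p\|\lesssim r^{-1/2}\|F\|$.*

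(b) *Let $u$ be linear between the pins of a pinned space. The function $u^\circ$ of least energy with $v_k(u^\circ)=u(t_k)$ at the pins satisfies $\|u^\circ-u\|\lesssim\varepsilon_0\|u\|$. If the pins are the grid nodes, then $\|u^\circ-u\|\lesssim r^{-1/2}\|u\|$.*

*Proof.* The coefficients $a$ of $p$ must solve $a+e(p)=-e(F)$ on $\mathcal N$. Since $\|p\|\lesssim|a|$, a Neumann series solves this. Grid hats give $\|p\|\lesssim r^{-1/2}|a|$.

For (b), the function $w=u+p-u^\circ$ lies in the pinned space, so it is energy orthogonal to $u^\circ$. Thus $\|w'\|_2^2=\langle u'+p',w'\rangle$. The term $\langle u',w'\rangle$ depends only on the values of $w$ at the pins, which have $\ell^2$ norm at most $\varepsilon_0\|w\|$. It is therefore $\lesssim\varepsilon_0s^{-1/2}\|u\|\|w\|$, where $s$ is the smallest gap. ∎

Lemma 3.1(a) and (1) show that sample functions of a pinned space with $|f|_*\le1$ satisfy
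$$\|Qf\|_\infty+\|Qf\|_{L^2(K)}\lesssim1,\qquad \|Qf\|_2+\|f\|_\infty\lesssim\sqrt H,\qquad \|f\|_2\lesssim H. \tag{3}$$

We prove feasibility of convex programs by *imitation*. Fix a $D$-dimensional space of functions $F$ in a pinned space, with $D=o(n)$, and fix $o(n)$ known functionals. Apply Lemma 3.1(b) to the span of the $F$ and of the vectors representing the functionals. We obtain sample functions $F+\zeta$, linear in $F$, that agree with $F$ on those functionals and satisfy
$$|F+\zeta|_*\lesssim\|F\|,\qquad \|\hat\zeta\|_\infty+\|\hat\zeta'\|_{L^2(K)}\prec\sqrt{HD/n}\,\|F\|. \tag{4}$$
The algorithm does not need to know $F$. It only needs the program to have a solution.

## 4. Isolating a Window

Let $Z$ be a union of consecutive windows, with complement $\Omega$. The integral of a product of polygons does not depend on the times $t_k$. Hence we can evaluate
$$D_Z(a,f,h)=\int_0^Naf\,{\rm d}h-\int_\Omega\hat a\hat f\,{\rm d}\hat h=\int_Zaf\,{\rm d}h+R(a,f,h).$$
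Integration by parts expresses the remainder as
$$R(a,f,h)=\int_\Omega\big(a\,Ef+\hat f\,Ea\big)h'-\int_\Omega\big(\hat a\hat f'+\hat f\hat a'\big)Eh+\big[\hat a\hat f\,Eh\big]_{\partial\Omega}. \tag{5}$$
We use this to build known functionals that see one window at a resolution much finer than a cell.

**Proposition 4.1.** *For each active $I$ we can compute a vector $G_I$ of $HL^4+1$ known functionals. It splits as $G_I=G_I^0+T_I$, where $G_I^0g$ depends only on $g$ restricted to $I^2$, and:*

(i) $\|\bar g\|_{L^2(I^2)}\lesssim\sum_{K\subset I^1}|G_Kg|+\delta\|g\|$, *if the windows of $I^1$ are active.*

(ii) $\sum_I|T_Ig|^2\prec L^{-5/2}\|g\|^2$, *and* $|T_I1|\le\delta H^{-1/2}$.

(iii) $|T_Iu|\prec L^{-1/4}\omega\|u\|$ *for all $u\in\mathcal F$ that are supported in an interval of length $O(H)$ and have breakpoints $\gtrsim r$ apart.*

*Proof.* **Construction.** Sample $\{f(0)=0\}$ from one block. Let $\psi_I$ be the sample function of least norm with $v_k(\psi_I)=u_I(t_k)$ at all grid nodes. By Lemmas 3.1 and 3.3,
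$$\psi_I=u_I^\circ+\zeta_I,\qquad \|u_I^\circ-u_I\|\lesssim(rH)^{-1/2},\qquad \|u_I^\circ-u_I\|_\infty\lesssim H^{-1/2}.$$
Given the grid values of the block, the $\zeta_I$ are jointly centered Gaussian. The supports of the $u_I$ have bounded overlap. So the joint covariance of the $\zeta_I$ is at most $\sigma^2\asymp1/(nH)$ times that of independent standard Gaussians in $\mathcal F$.

Put $Z=I^2$. Let $\mathcal H_I$ be pinned at those nodes outside the interior of $I^2$ which are grid nodes or lie in $I^{30}$. For $f\in\mathcal H_I$ the boundary term in (5) vanishes, and so does $\hat f$ on $I^{30}\setminus I^2$. From a second block take a sample $Z_1,\dots,Z_q$ of $\mathcal H_I$, with $q=HL^4$. The *product rows* of $G_I$ are
$$g\mapsto D_Z(\psi_I,q^{-1/2}Z_i,g),\qquad i=1,\dots,q .$$

These rows vanish on constants, so we need one more. From a third block choose a sample function $f_I$ of $\mathcal H_I$. Its node values in $I^2$ are to form a tent of height one over the window where $u_I$ rises, and to vanish elsewhere. We also require
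$$|f_I|_*\le CH^{-1/2},\qquad \|\hat f_I\|_{L^\infty(\Omega)}+\max_{K\subset\Omega}\|\hat f_I'\|_{L^2(K)}\lesssim L^{-2}H^{-1/2}. \tag{6}$$
The second condition is imposed on node values and their differences. This convex program is feasible: imitate a function that has exactly the tent's values at all nodes, as given by Lemma 3.3(a). The *last row* of $G_I$ is $g\mapsto\sqrt H\,D_Z(g,f_I,\psi_I)$.

Let $G_I^0$ consist of the integrals over $Z$, and $T_I$ of the remainders. Since $T_I$ is linear in $\psi_I$, we treat $u_I^\circ$ and $\zeta_I$ separately. We drop the index $I$ where possible.

**The contribution of $u^\circ$.** On $\Omega$, both $u^\circ$ and $\hat u^\circ$ have supremum $\lesssim H^{-1/2}$ and $L^2$ norm $\lesssim\sqrt L$. By (S2) and (S3),
$$\|(u^\circ)'\|_{L^2(\Omega)}\lesssim(rH)^{-1/2},\qquad \|Qu^\circ\|_{L^2(K)}\lesssim\omega H^{-1/2}\quad\text{for }K\not\subset I^{30}. \tag{7}$$
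For $f\in\mathcal H_I$ the grid pins give $\sum_{K\subset\Omega}\|\hat f\|_{L^\infty(K)}^2\lesssim r\|f\|^2$. By (5) and (2), the bilinear form $R(u^\circ,f,g)$ then has operator norm $\lesssim H^{-1/2}+\omega\sqrt{r/H}$ and Hilbert–Schmidt norm $\lesssim\sqrt L$. Lemma 3.1(a) bounds its contribution to the product rows by $C\omega L^{-1/2}\|g\|$.

For the last row, note that $|\sqrt Hf_I|_*\lesssim1$. View the two integrals in $R(g,f,u^\circ)$ as bilinear forms in $(g,f)$. By (2) and (7), the first has Hilbert–Schmidt norm $\lesssim r^{-1/2}$. The second has operator norm $\lesssim\omega$ and Hilbert–Schmidt norm $\lesssim1$. They contribute $O(r^{-1/2})\|g\|$ and $O(\omega)\|g\|$ respectively. Summing squares over the windows gives $O(L^{-5/2})\|g\|^2$, by (1).

For $g=1$, the remainder is a functional of $f$ with norm $\lesssim(N/H)^{1/2}\omega H^{-1/2}$, by (7). It contributes $O(L^{-5/4}H^{-1/2})$.

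For $u$ as in (iii), condition (S1) gives $\sum_K\|\hat u\|_{L^\infty(K)}\lesssim\sqrt H\|u\|$. Using (6) and (7), the contribution of the second integral improves to $O(L^{-2}\omega)\|u\|$. Since $r^{-1/2}=L^{-1/4}\omega$, this part of $T_I$ satisfies (ii) and (iii).

**The contribution of $\zeta$.** Call it $T_I^\zeta$, and condition on the second and third blocks. The variances in Lemma 3.1(c) are monotone in the covariance. We may thus compute them with independent $\zeta_I$, each $\sigma$ times a standard Gaussian in $\mathcal F$. We claim that
$$\|\mathbb E\,T_I^\zeta(T_I^\zeta)^{\mathsf T}\|\lesssim\sigma^2H^2,\qquad \mathbb E|T_I^\zeta g|^2\lesssim\sigma^2H\|g\|^2. \tag{8}$$
For $|f|_*\le1$, the bounds (2) and (3) show that $R(\cdot,f,\cdot)$ has Hilbert–Schmidt norm $\lesssim H$ and operator norm $\lesssim\sqrt H$. This proves the first claim, and the second for the last row.

In the product rows, each term of (5) has the form $\int\hat f\,Q\zeta\,y$ or $\int a\,Qf\,y$, with $a\in\{\zeta,\hat\zeta\}$ and $\|y\|_2\lesssim\|g\|$. Sum their variances over $f=q^{-1/2}Z_i$. The first kind gives $\lesssim\sigma^2\sum_f\|\hat fy\|_2^2\lesssim\sigma^2H\|y\|_2^2$, by (3).

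For the second kind, embed $\mathcal F$ isometrically in the direct sum of its restrictions to windows. This dominates the covariance of $a$ by that of a centered process $b$ which is independent across windows and has $\mathbb E\,b(t)^2\lesssim\sigma^2H$. The first bound in (3), applied in each window, gives a total of $\lesssim\sum_K\mathbb E\|by\|_{L^2(K)}^2\lesssim\sigma^2H\|y\|_2^2$. This proves (8).

By Lemma 3.1(c), the stacked matrix $(T_I^\zeta)_I$ has squared norm $\prec H/n+N/(Hn)\lesssim L^{-10}$. On $g=1$ only the last row is nonzero, and its variance is $\lesssim\sigma^2H\|Qf_I\|_2^2\lesssim1/n$.

Finally, (8) gives $|T_I^\zeta\Lambda|\prec n^{-1/2}\|\Lambda\|$ for all of the polynomially many tent shapes $\Lambda$ with lattice breakpoints. A function $u$ as in (iii) is a sum of $O(L)$ tents, each of norm $\lesssim\sqrt L\|u\|$. This completes (ii) and (iii).

**The lower bound.** Condition on $\psi$. Let $Bg\in\mathcal H_I$ represent the functional $f\mapsto\int_Z\psi f\,{\rm d}g$. The $j$th singular value of $B$ is $\lesssim H/j$, because this holds for restriction from $\mathcal H_I$ to $L^2(Z)$. Apply Lemma 3.1(b) to the top $q/100$ singular directions, and Lemma 3.1(a) to the rest. This gives $|Bg|\lesssim|G^0g|+L^{-4}\|g\|$.

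Let $c$ be the mean of $g$ on $I^1$, and let $x\in\mathcal F$ be supported there with $x'=\bar g-c$. Put $\psi_0=u^\circ+\hat\zeta$. On $Z$ we have $\|\psi-\psi_0\|_2\prec n^{-1/2}$ and $\|\psi_0'\|_2\lesssim H^{-1/2}$, and $\psi_0\ge\frac12$ on $I^1$.

Divide $x$ by $\psi_0$ at the lattice times, and correct the quotient into $\mathcal H_I$ by Lemma 3.3(a). The correction meets $Z$ only in its two end cells, where $|\psi|\lesssim H^{-1/2}$. The resulting $f$ has $\|f\|\lesssim\|x\|$ and $\|\psi f-x\|_{L^2(Z)}\le\delta\|x\|$. Since $\int x\,{\rm d}g=-\|x'\|_2^2$, we get
$$\|\bar g-c\|_{L^2(I^1)}\lesssim|G_I^0g|+\delta\|g\| .$$
The same holds for the two neighbors of $I$. The three intervals overlap, so they control $\|\bar g-c\|_{L^2(I^2)}$.

It remains to bound $c$ with the last row. We have $\int_Zf_I\,{\rm d}\psi=\int_Z\hat f_I\,{\rm d}u_I+o(1)\asymp1$. For $k=g-c$, the bounds $\|f_I\|_\infty\lesssim1$ and $\|f_I-\bar f_I\|_\infty\lesssim H^{-1/2}$ give
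$$\sqrt H\Big|\int_Zkf_I\,{\rm d}u^\circ\Big|\lesssim\|\bar k\|_{L^2(Z)}+H^{-1/2}\|g\| .$$
The Gaussian functional $k\mapsto\int_Zkf_I\,{\rm d}\zeta$ has mean square norm $\lesssim\sigma^2H\asymp1/n$ with respect to $\|k\|_{(1)}$ on $Z$. Its contribution is thus $\prec L^{-5}(\|\bar k\|_{L^2(Z)}+\|g\|)$. Hence $\sqrt H|c|\lesssim|G_I^0g|+\|\bar k\|_{L^2(Z)}+\delta\|g\|$. By (ii), we may replace $G^0$ with $G$ throughout. ∎

## 5. Multiplication and Localization

Proposition 4.1 describes a long window in an unknown basis. To separate short intervals inside it, we learn to multiply by cutoff functions.

Fix a window $I$ within one window of the unknown part. Put $U_i=I^{100(i+1)}$ for $0\le i\le7$. Let $\mathcal H_i$ be pinned at the grid nodes outside the interior of $U_i$. Sample functions belong to $\mathcal H=\mathcal H_7$ unless stated otherwise. Before imitating a function supported in $U_7$, we correct it into $\mathcal H$ with grid hats.

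For a function $x$, let $\iota x$ be the functional $h\mapsto\int x\,{\rm d}h$. If $x$ is supported in $U_6$, then $\|\iota x\|\asymp\|\iota x\|_{\mathcal H^*}\asymp\|\bar x\|_2$. If $x$ is supported in a bounded interval in $I^1$, its norm in each $\mathcal H_i^*$ is $(1+o(1))\|\bar x\|_2$. To see both facts, test on a primitive of $\bar x$ that returns to zero over one window and is then corrected.

Let $f\star g\in\mathcal F$ agree with $fg$ at lattice times. Quotients are formed in the same way. Then
$$\|fg-f\star g\|_2+\|\overline{fg}-\bar f\bar g\|_2\lesssim\rho^{-1}\|f'\|_2\|g'\|_2. \tag{9}$$

Let $G:\mathcal F\to\mathcal Y$ be the stack of the $G_K$ with $K\subset U_6$, so $\dim\mathcal Y\lesssim HL^4$. Write $G=G^0+T$ as before.

A sample function $f$ has large energy, so in the analysis we replace it by a *proxy* $\tilde f$. This is its orthogonal projection onto the span of the vectors representing the rows of $G$, the nodes in $U_7$, and evaluation on a lattice mesh of size about $\max(\delta^2,\rho^{-1})$ in $U_7$. By Lemma 3.1(a),
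$$G\tilde f=Gf,\qquad\|\tilde f\|\lesssim|f|_*,\qquad \|f-\tilde f\|_{L^2(U_7)}+\|f-\tilde f\|_{L^\infty(U_7)}\lesssim\delta|f|_* .$$

With a fresh sample, define the computable norm $[y]^2=\min_f(|f|_*^2+\delta^{-2}|Gf-y|^2)$ on $\mathcal Y$. Let $g_y$ be the proxy of the minimizer, which is linear in $y$. For $g\in\mathcal F$, imitating a cutoff of $g$ and applying Proposition 4.1 gives
$$\|g_y\|\lesssim[y],\qquad [Gg]\lesssim\|g\|,\qquad \|\overline{g_{Gg}-g}\|_{L^2(U_6)}\lesssim\delta\|g\|. \tag{10}$$
Thus $y$ serves as a coordinate vector for the function $g_y$.

**Lemma 5.1.** *For $i\in\{1,4\}$ we can compute a space $\mathcal T_i$ of known functionals, of dimension $\lesssim HL^4$, on which the norms of $\mathcal F^*$ and $\mathcal H_{i+1}^*$ are comparable. Moreover:*

(a) ${\rm dist}(\iota x,\mathcal T_i)\lesssim\sqrt\delta\|x\|$ *for $x\in\mathcal F$ supported in $U_i$.*

(b) *If $h\in\mathcal H_{i+1}$ represents an element of $\mathcal T_i$, then $\|h'\|_2$, $\|Eh\|_2$ and $\|Eh\|_\infty$, taken outside $U_{i+2}$, are $\lesssim\sqrt\delta\|h\|$.*

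*Proof.* Let $\Gamma$ be the stack of the $G_K$ with $K\subset U_i$. Cutting off and correcting a test function shows that $\|\xi^{\mathsf T}\Gamma\|\lesssim\|\xi^{\mathsf T}\Gamma\|_{\mathcal H_{i+1}^*}+\delta|\xi|$. Compute the Gram matrix of the rows of $\Gamma$ in $\mathcal H_{i+1}^*$. Let $\Xi$ be spanned by its eigenvectors with eigenvalue at least $\delta$, and put $\mathcal T_i=\Xi^{\mathsf T}\Gamma$. The two norms are then comparable on $\mathcal T_i$.

We have $\iota x(h)=-\int x'\bar h$. By Proposition 4.1(i) and duality, $\iota x=\xi^{\mathsf T}\Gamma+O(\delta\|x\|)$ with $|\xi|\lesssim\|x\|$. Projecting $\xi$ onto $\Xi$ proves (a).

For (b), write $h=h_0+k+p$. Here $p$ is the combination of grid hats with the values of $h$ at the pins, $h_0$ is supported in $U_{i+1}$, and $k$ is supported outside. By (S1), $\|p\|\lesssim r^{-1/2}\|h\|$. Correct $k$ into $\mathcal H_{i+1}$ with grid hats and pair it with $h$. Only the remainders $T_K$ contribute, and $|\xi|\lesssim\delta^{-1/2}\|h\|$. Hence $\|k\|^2\lesssim(\sqrt\delta+r^{-1/2})\|h\|\|k\|$. Now apply (S2) to $h_0$. ∎

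The next lemma computes products. Its noise depends on the dimension of a space that nearly contains the answer.

**Lemma 5.2.** *Let $i\in\{1,4\}$, $Z=U_{i+2}$, $1\le\ell\le H$ and $W\subset\mathcal T_i$. Choose a sample function $\phi$ from one fresh block, and a linear family $f_c$ from another, each without using the other block. Assume that $W$ and the space of vectors $c$ have dimension at most $\ell L^5$, and that*
$$|\phi|_*\lesssim\ell^{-1/2},\quad\|\hat\phi\|_\infty\lesssim1,\quad|\hat\phi|\lesssim\ell^{-1/2}\text{ on }\partial Z,\qquad |f_c|_*\lesssim|c|,\quad\|\hat f_c\|_\infty\lesssim\sqrt\ell\,|c| .$$
*If $\iota(1_Z\tilde\phi\tilde f_c)$ is within $\Delta|c|$ of $W$ for all $c$, then we can compute a linear map $\mathsf M$ into $W$ with*
$$\|\mathsf Mc-\iota(1_Z\tilde\phi\tilde f_c)\|\lesssim(\Delta+\sqrt\delta)|c| .$$

*Proof.* Removing the tildes costs $O(\delta)|c|$. Sample $\mathcal H_{i+1}$ from a third block. The sample functions of least norm with prescribed values on $W$ are $h+\zeta(h)$, where $h$ represents an element of $W$. Define $\mathsf Mc\in W$ to agree with $D_Z(\phi,f_c,\cdot)$ on these functions.

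Let $w_c\in W$ be closest to $\iota(1_Z\phi f_c)$. Since $W$ vanishes on $\zeta(h)$,
$$(\mathsf Mc-w_c)(h)=\big(\iota(1_Z\phi f_c)-w_c+R(\phi,f_c,\cdot)\big)\big(h+\zeta(h)\big).$$
Take $|c|=\|h\|=1$. Given $\phi$, the bounds (2), (3) and Lemma 3.1(a) yield $\|R(\phi,f_c,\cdot)\|\lesssim\sqrt{H/\ell}$. The part involving $\zeta(h)$ is a Gaussian matrix in $(c,h)$. Its norm is $\prec\sqrt{\ell L^5/n}\,(\Delta+\sqrt{H/\ell})$, which is small enough by (1).

It remains to bound $R(\phi,f_c,h)$, using (5) and Lemma 5.1(b). The boundary term is $O(\sqrt\delta)$. Given $\phi$, the two terms containing $Qf_c$ come from a bilinear form in $(f,h)$ of norm $\lesssim\sqrt\delta$ and rank at most $n$. They are $O(\sqrt\delta)$ by Lemma 3.1(a).

Given the family $f_c$ and a pair $(c,h)$, the two terms containing $Q\phi$ form a functional of $\phi$ with norm $\lesssim\sqrt{\ell\delta}$. They are $O(\sqrt\delta)$ except with probability $2e^{-n}$. A union bound over nets of size $e^{o(n)}$ for $c$ and $h$ finishes the proof. ∎

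A *trapezoid at scale $\ell$* is a function $\beta$ that equals $1$ on a run of $O(\ell)$ cells. On each side it falls to $0$ over $\asymp\ell$ cells, linearly in the node index. By imitation, we can find a sample function with
$$|\phi|_*\le C\ell^{-1/2},\qquad\max_k|v_k(\phi)-\beta(t_k)|\le C\ell^{-1/2}. \tag{11}$$

**Lemma 5.3.** *For $i\in\{1,4\}$ we can compute $\mathsf L_i:\mathcal Y\to\mathcal T_i$ with $\|\mathsf L_iy-\iota(\chi_ig_y)\|\lesssim\sqrt\delta\,[y]$. Here $\chi_i\in\mathcal F$ is supported in $U_i$, has $\|\chi_i\|\lesssim H^{-1/2}$, and equals $1+O(H^{-1/2})$ on $U_{i-1}$.*

*Proof.* Let $\beta$ equal $1$ on $U_{i-1}$ and fall to zero over one window. Solve (11) with $\ell=H$. Add the constraints $|G_K\phi|\le C\delta H^{-1/2}$ for $K\subset U_6$ more than five windows from $U_{i-1}$. The imitation of $\beta$ satisfies them. By Proposition 4.1(i), the step averages of $\tilde\phi$ have $L^2$ norm $\lesssim\delta H^{-1/2}$ on the part of $U_6$ more than ten windows from $U_{i-1}$. Cut off $\tilde\phi$ there to get $\chi_i$.

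In another block, find a linear family with $|f_y|_*\le C[y]$ and $|Gf_y-y|\le C\delta[y]$. Imitating $g_y$ shows feasibility. By Proposition 4.1(i) and (9), $\iota(1_Z\tilde\phi\tilde f_y)=\iota(\chi_ig_y)+O(\delta[y])$. Apply Lemma 5.2 with $W=\mathcal T_i$. The supremum bound follows from (3), and $\Delta\lesssim\sqrt\delta$ by Lemma 5.1(a). ∎

Set $[y]_\ell^2=[y]^2+\ell^{-2}\|\mathsf L_4y\|^2$. Then $[Gg]_\ell\lesssim\|g\|_{(\ell)}$, and the norm $\|g_y\|_{(\ell)}$ taken over $U_3$ is $\lesssim[y]_\ell$. For a run $J$ of $\ell$ cells, let $sJ$ be the concentric run of $s\ell$ cells. Put
$$\eta_\ell=\sqrt\delta+\ell^{-2}+\rho^{-1}\ell^{-1/2}.$$

**Proposition 5.4.** *Let $J\subset I^1$ be a run of $\ell$ cells, where $2\le\ell\le H$ is a power of two. We can compute $\mathsf A_J:\mathcal Y\to\mathcal T_1$ of rank $\lesssim\ell/\eta_\ell$ with*
$$\|\mathsf A_Jy-\iota(\chi_Jg_y)\|\lesssim\eta_\ell[y]_\ell .$$
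*Here $\chi_J$ is supported in $5J$, has $\|\chi_J'\|_2\lesssim\ell^{-1/2}$, and equals $1+O(\ell^{-1/2})$ on $3J$.*

*Proof.* We first describe one multiplication. Suppose that $\mathsf A$ has rank at most $\ell L^5$ and that $\|\mathsf Ay-\iota(\chi g_y)\|\lesssim\eta[y]_\ell$, with $\eta=\eta_\ell$. Suppose also that $\chi$ is bounded, supported in $U_1$, and has $\|\chi'\|_2\lesssim\ell^{-1/2}$. Find a linear family of sample functions $f_y$, vanishing on $\ker\mathsf A$, with
$$|f_y|_*\le C[y]_\ell,\qquad\|\hat f_y\|_\infty\le C\sqrt\ell\,[y]_\ell,\qquad\|\mathsf L_4Gf_y-\mathsf Ay\|_{\mathcal H^*}\le C\eta[y]_\ell. \tag{12}$$
For feasibility, imitate $F_y=(\chi\star g_y)/\chi_4$ on the $[\cdot]_\ell$-orthogonal complement of $\ker\mathsf A$, and use $\|F_y\|_{(\ell)}\lesssim[y]_\ell$ and (4). Conversely, Lemma 5.3 and (9) show that any solution satisfies
$$\|\overline{\tilde f_y-F_y}\|_{L^2(U_3)}\lesssim\eta[y]_\ell. \tag{13}$$

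Take $\phi$ from (11), with $\beta$ equal to $1$ on $3J$ and supported in $4J$. Put $\chi^+=(\chi\star\tilde\phi)/\chi_4$. Then $\iota(1_{U_3}\tilde\phi\tilde f_y)$ is within $C\eta[y]_\ell$ of $\iota(\chi^+g_y)$. This in turn is within $C\eta[y]_\ell$ of $\mathsf AGk$, where $k$ is $(\tilde\phi\star g_y)/\chi_4$ cut off outside $U_2$. So Lemma 5.2 applies with $W$ equal to the range of $\mathsf A$. It replaces $\chi$ by $\chi^+$, loses a constant factor in the error, and does not raise the rank.

Multiply six times. The new $\chi$ is $O(\ell^{-3})$ outside $4J$, and $\|g_y\|_{L^2(U_3)}\lesssim\ell[y]_\ell$. Cutting $\chi$ off to $5J$ therefore costs $O(\ell^{-2})[y]_\ell$. The map $y\mapsto\iota(\chi\star g_y)$ now has $j$th singular value $\lesssim\ell/j$. Discarding the singular values of $\mathsf A$ below $C\eta_\ell$ leaves rank $\lesssim\ell/\eta_\ell\le\ell\sqrt L$.

Begin with $\mathsf L_1$ and a run of $H$ cells containing $J$. Pass through nested runs that shrink by a factor at most $L$ each time. The rank condition holds at every passage. We reach $J$ after $O(1/\varepsilon)$ passages, so the constants and the number of blocks stay bounded. ∎

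**Corollary 5.5.** *Let $\ell$ be a large fixed power of two, and let $J$ be a run of $\ell$ cells meeting $I$. Put $F_y=\chi_J\star g_y$. We can compute a bilinear map $\mathsf B_J$ into $\mathcal T_1$ with*
$$\|\mathsf B_J(y,z)-\iota(F_yF_z)\|\lesssim\ell^{-1/4}[y]_1[z]_1 .$$

*Proof.* Normalize $[y]_1=[z]_1=1$. In two blocks, solve (12) for $\mathsf A_J$ at scale $1$, with $\eta=\ell^{-1/2}$. On $U_3$, the difference $p=\tilde f_y-F_y$ has $\|\bar p\|_2\lesssim\ell^{-1/2}$ by (13), and $\|p'\|_2\lesssim1$. At lattice times,
$$p(t)^2-p(s)^2=2\int_s^t\bar p\,p' . \tag{14}$$
Hence $\|p\|_{L^\infty(U_3)}\lesssim\ell^{-1/4}$. The product of the two proxies is thus within $C\ell^{-1/4}$ of $F_yF_z$ in $L^2(U_3)$.

Let $W$ be the range of $\mathsf A_{8J}$. If $x\in\mathcal F$ is supported in $8J$, then dividing by $\chi_{8J}$ shows that ${\rm dist}(\iota x,W)\lesssim\ell^{-1/2}\|x'\|_2$. This applies to $F_y\star F_z$.

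Let $s_j$ be the indicator of the $j$th step, normalized in $L^2$. Let $x$ vanish before this step and equal $2\sqrt\rho$ at its end. Let it then alternate in sign, with amplitude falling linearly to zero over $k\asymp\sqrt\ell$ steps. We have $\|\bar x-s_j\|_2=k^{-1/2}$ and $\|x'\|_2\lesssim\rho\sqrt k$. For steps in $5J$, it follows that
$${\rm dist}(\iota s_j,W)\lesssim\rho\,\ell^{-1/4}. \tag{15}$$
The step averages of $F_yF_z-F_y\star F_z$ equal $\sum a_js_j$ with $\sum|a_j|\lesssim\rho^{-3/2}$. So Lemma 5.2 applies at scale $1$ with $\Delta\lesssim\ell^{-1/4}$. Its output is linear in $\phi$. A net in the bounded-dimensional family of functions $\phi$ makes the bound uniform. ∎

## 6. Refining the Skeleton

We now find points on the path that are more accurate than the old nodes. The test is that multiplication by a function has nearly rank one only if that function is concentrated near a single time.

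**Lemma 6.1.** *Fix $0<\lambda<\varepsilon_0$, and let $\rho$ be large in terms of $\lambda$. Given a cell $[t_k,t_{k+1}]\subset I$ and $\theta\in[0,1]$, we can compute a linear form $\pi$ on $\mathcal Y$ with*
$$|\pi(y)-g_y(t)|\lesssim\lambda[y]_1\qquad\text{for all }y,$$
*where $t$ is a lattice time within $0.01$ of $(1-\theta)t_k+\theta t_{k+1}$.*

*Proof.* Let $\Lambda_k$ be the hat function at $t_k$. Take the sample function of least norm whose values at the nodes in $U_7$ are those of $\Lambda_k$, and let $y_k$ be its image under $G$. Lemmas 3.1(b) and 3.3(b) give $[y_k-G\Lambda_k]_1\lesssim\varepsilon_0$. Hence $g_{y_k}=\Lambda_k+O(\varepsilon_0)$ on $U_2$.

Use Corollary 5.5 for a run $J$ around the cell, with $\ell$ large in terms of $\lambda$. Let $z$ range over a fine net of
$$\{z\perp\ker\mathsf A_J:\ [z]_1\le C\lambda^{-2},\ \|\mathsf A_Jz\|=1\}.$$
This set has bounded dimension. Let $\pi(y)\mathsf A_Jz$ be the orthogonal projection of $\mathsf B_J(z,y)$ onto $\mathsf A_Jz$. Accept $z$ if
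$$\|\mathsf B_J(z,y)-\pi(y)\mathsf A_Jz\|\le C\lambda[y]_1\ \text{ for all }y,\qquad|\pi(y_k)-1+\theta|+|\pi(y_{k+1})-\theta|\le C\varepsilon_0 .$$
Consider an $L^2$-normalized tent of width $\lambda^2$ at the target time. On its support, $F_y$ oscillates by $O(\lambda)[y]_1$. So the net point corresponding to this tent is accepted.

Conversely, let $z$ be accepted, and let $\mu$ be the probability measure proportional to $F_z^2\,{\rm d}t$. For large $\ell$ and $\rho$, the first test gives
$$\int(F_y-\pi(y))^2\,{\rm d}\mu\lesssim\lambda^2[y]_1^2. \tag{16}$$
Taking $y=y_k+y_{k+1}$ shows that $[t_{k-1},t_{k+2}]$ has mass $1-O(\lambda^2)$. Let $t$ be the median of $\mu$, rounded to the lattice.

Next take $y=Gg$, where $g$ vanishes before $t$, rises to $1$ over a length $w\le1$, and stays at $1$ until $t_{k+2}$. We can arrange $\|g\|_{(1)}\lesssim w^{-1/2}$. If $\mu$ has mass at least $1/4$ beyond $t+w$, then (16) forces $w\lesssim\lambda^2$. Thus $[t,t+C\lambda^2]$ has mass at least $1/5$. Now (16) gives the claimed estimate. The second test places $t$ within $O(\varepsilon_0)$ of the target. ∎

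Accuracy at each point does not imply (S1), because the errors at different points might align. The next proof removes such alignment by a convex program.

**Theorem 6.2.** *There is a constant $\rho_0$ such that, for $\rho>\rho_0$, a skeleton at stage $\rho$ yields a skeleton at stage $\rho/2$. This takes polynomial time and $O(1)$ blocks.*

*Proof.* The squared $\mathcal H^*$ norm of $v_{k+1}-v_k$ gives the length of a cell to within $0.01$. Divide each unknown cell into equal parts of estimated length between $0.65$ and $1.3$. Apply Lemma 6.1 at all division points, including the old interior nodes. This gives forms $\pi_j$ and times $t_j^+$. Keep the exact nodes at the two ends of the unknown part, and halve the cells of the padding. After rescaling, all gaps lie in $[1,3]$.

Fix a window $I$. Write $j\in J$ if the $j$th division point is assigned to a cell of $J$. Let $y_I$ be the part of $y$ that belongs to the three $G_K$ with $K\subset I^1$. Let $\ell_0$ be a large power of two and put $\lambda=\ell_0^{-7/4}$. We seek linear forms $w_j(y)=\langle\xi_j,y_I\rangle$, for $j\in I$, such that for all $y$,
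$$w_j(G1)=1,\qquad|w_j(y)-\pi_j(y)|\le C\lambda[y]_1,\qquad\sum_{j\in I}w_j(y)^2\le C\lambda^{-2}|y_I|^2, \tag{17}$$
$$\sum_{j\in J}w_j(y)^2\le C\lambda^{-2}\big(\|\mathsf A_Jy\|^2+\eta_\ell^2[y]_\ell^2\big). \tag{18}$$
In (18), $J$ ranges over the dyadic runs of $\ell\ge\ell_0$ cells in $I$. This is a semidefinite program.

To see that it is feasible, note that Proposition 4.1(i) gives a bounded linear map $S$ with $\|Sy_I-\bar g_y\|_{L^2(I^2)}\lesssim\delta[y]$. Average $Sy_I$ over a lattice interval of length about $\lambda^2$ at $t_j^+$. These averages satisfy the inequalities, because the intervals are disjoint and $\chi_J\ge\frac12$ on $3J$.

Let $\kappa$ be a trapezoid equal to $1$ on $I^3$ and supported in $I^4$. By Proposition 4.1(ii),
$$|(G(1-\kappa))_I|\lesssim\delta H^{-1/2}. \tag{19}$$
So each average equals $1+o(1)$ at $y=G1$, and we may normalize it.

Take any solution, and put $v_j^+=w_j\circ G$. Write $|g|_J=(\sum_{j\in J}v_j^+(g)^2)^{1/2}$. By (18) and Proposition 5.4,
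$$|g|_J\lesssim\lambda^{-1}\eta_\ell\|g\|_{(\ell)}\qquad\text{if }g\text{ vanishes on }5J. \tag{20}$$
Let $\beta_J$ be a trapezoid equal to $1$ on $5J$ and supported in $7J$. Telescope $1-\beta_J$ through the ancestors of $J$ and then $\kappa$. From (19) and (20) we get
$$|1-\beta_J|_J\lesssim\lambda^{-1}\eta_\ell\,\ell^{-1/2}. \tag{21}$$

For $g\in\mathcal F$, let $a_J$ be its value at the left end of $J$, and set $g_J=a_J+\beta_J\star(g-a_J)$. If $J'$ is the parent of $J$, then
$$g_{J'}-g_J=(a_{J'}-a_J)(1-\beta_J)+(\beta_{J'}-\beta_J)\star(g-a_{J'}) .$$
By (20) and (21), $|g_{J'}-g_J|_J\lesssim\lambda^{-1}\eta_\ell\|g'\|_{L^2(7J')}$. Similarly, $|g-g_I|_I\lesssim\lambda^{-1}\eta_H\|g\|$.

At the smallest scale, the first two conditions in (17) give $|v_j^+(g_J)-g(t_j^+)|\lesssim\lambda\ell_0\|g'\|_{L^2(7J)}$ for $j\in J$. At each scale the enlarged runs have bounded overlap. Adding the scales yields
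$$\Big(\sum_{j\in I}\big(v_j^+(g)-g(t_j^+)\big)^2\Big)^{1/2}\lesssim\Big(\lambda\ell_0^{3/2}+\lambda^{-1}\big(\ell_0^{-2}+\rho^{-1}+\sqrt\delta\log H\big)\Big)\|g\|\lesssim\ell_0^{-1/4}\|g\|,$$
provided $\rho_0$ is large in terms of $\ell_0$.

Define the new far error as $w_j(Tg)$ and the near error as $w_j(G^0g)-g(t_j^+)$. The near error depends only on $g$ in $I^3$. This lies within $12H$ of the node, or $24H$ after rescaling. The last condition in (17) and Proposition 4.1(ii) give (S2), and Proposition 4.1(iii) gives (S3). In both cases a spare power of $L$ absorbs the logarithms and the constants.

Finally, the near error on $g$ equals that on $\kappa\star g$. Apply the last display to $\kappa\star g$ and sum the squares over $I$. This gives (S1) with $C\ell_0^{-1/4}$ in place of $\varepsilon_0$. We choose $\ell_0$ large, and then $\rho_0$. ∎

## 7. Long Paths are Recoverable

After $O(\log d)$ stages, each cell contains a bounded number of steps. To separate them, we characterize the individual steps by slices of the core tensor. For a sequence $a$, consider the tridiagonal form on $\ell^2$
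$$P_a(g,h)=\frac16\sum_ja_j\big(2g_{j-1}h_{j-1}+g_{j-1}h_j+g_jh_{j-1}+2g_jh_j\big).$$
The coefficient of $a_j$ is the average of $gh$ over the $j$th step. We have $\|P_a\|\asymp\|a\|_\infty$.

**Lemma 7.1.** *Suppose that $\|a\|_\infty$ is bounded above and below, and that $P_a$ is within $o(1)$ of a positive semidefinite form of rank at most two. Then $a$ is within $o(1)$, in the supremum norm, of a sequence with a single nonzero entry, which is positive.*

*Proof.* First let $a\ne0$, with $P_a$ exactly of this kind. Take the rows $j-1$ and columns $j$ with $a_j\neq0$. They form a triangular matrix with nonzero diagonal, so $a$ has at most two nonzero entries. Two nonadjacent entries give rank four. Two adjacent entries $\alpha,\beta$ must be positive, and their $3\times3$ determinant is a positive multiple of $\alpha\beta(\alpha+\beta)$. So there is a single entry, and it is positive.

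Now take a sequence of counterexamples. Center it at an entry that stays away from zero, and pass to a pointwise limit. By the first paragraph, that entry is positive and all entries at bounded distance tend to zero. Two such entries would therefore drift apart and give a limiting minor of rank four. ∎

*Proof of Theorem 2.1.* Use Theorem 6.2 to reach stage $\rho_0$, and run Sections 4 and 5 once more. Constants may now depend on $\rho_0$. Let $\ell$ be a large fixed power of two. Here $o(1)$ denotes a quantity that is small when $\ell$, and then $d$, is large. Consider all runs $J$ of $\ell$ cells meeting the unknown part.

We use the inner product of $\mathcal H_2^*$. The functionals $\iota s_j$ for steps in $5J$ are orthonormal up to $o(1)$. For bounded $w\in\mathcal T_1$, define
$$\Phi_w(y,z)=\langle w,\mathsf B_J(y,z)\rangle,\qquad a_j=\rho_0^{-1/2}\chi_J(j/\rho_0)^2\langle w,\iota s_j\rangle .$$
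The function $\chi_J$ changes by $O(\ell^{-1/2})$ over a step. Corollary 5.5, together with (10) and (14), therefore gives
$$\Phi_w(y,z)=P_a(g_y,g_z)+o(1)[y]_1[z]_1,\qquad \Phi_w(Gg,Gh)=P_a(g,h)+o(1)\|g\|_{(1)}\|h\|_{(1)} .$$
The norm $\|g\|_{(1)}$ is comparable to the $\ell^2$ norm of the lattice values. So, up to $o(1)$, each of $\Phi_w$ and $P_a$ is a pullback of the other under a bounded map.

Let $w$ range over a fine net of the unit sphere in the range of $\mathsf A_J$. Accept $w$ if $\|\Phi_w\|$ exceeds a small constant and $\Phi_w$ is within a suitable $o(1)$ of a positive semidefinite form of rank at most two. The argument for (15) shows that each step in $J$ gives an accepted $w$. Conversely, by Lemma 7.1, an accepted $w$ has a single significant entry $a_j$. In particular $\alpha=\langle w,\iota s_j\rangle$ and $\chi_J(j/\rho_0)^2$ are positive and bounded below.

Replace $w$ by the element $w'\in\mathcal T_1$ of least norm with $\|\Phi_{w'}-\Phi_w\|\le o(1)$. An approximation of $\alpha\,\iota s_j$ is feasible, so $\|w'\|\le\alpha+o(1)$. The constraint gives $\langle w',\iota s_j\rangle=\alpha+o(1)$. After normalization, $w'=\iota s_j+o(1)$. This also holds in $\mathcal F^*$, by Lemma 5.1.

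For two such outputs from the same run, the sum of their forms has two, three or four significant singular values. These cases mean that the steps are equal, adjacent, or neither. Every adjacent pair occurs in some run, so we learn all adjacencies.

It remains to evaluate the outputs on the reserved coordinates. On these, $\iota s_j$ takes the values of the reserved half $x_j^{\rm res}$ of the step. Let $\Pi$ be the orthogonal projection that kills the $O(N/r)=o(d)$ vectors of reserved values of the grid functionals. The projected coordinates are standard Gaussians in the space pinned at the grid, where $\|\cdot\|$ is comparable to the energy norm. Applying $\Pi$ to the values of $w'$ therefore gives $\Pi x_j^{\rm res}$ up to $o(\sqrt d)$.

The primitive of $s_j$ is within $O(r^{-1/2})$ of that pinned space in the energy norm, by Lemma 3.3(a). Hence $x_j^{\rm res}$ is independent of $\Pi$, apart from a Gaussian term with variance $O(1/r)$ per coordinate. It follows that $|x_j^{\rm res}-\Pi x_j^{\rm res}|=o(\sqrt d)$.

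We now have every $x_j^{\rm res}$ up to $o(\sqrt d)$. Distinct steps are nearly orthogonal, so duplicates from different runs can be merged. The adjacencies and the last two steps of the initial padding put the list in order. Repeat the whole algorithm with the two halves of the coordinates exchanged. Since $|x_j|\ge\frac12\sqrt d$ for all $j$, taking $\ell$ large in terms of $\tau$ completes the proof. ∎

## References

1. C. Améndola, P. Friz, B. Sturmfels, *Varieties of signature tensors*, Forum Math. Sigma 7 (2019).
2. A. Barnett, L. Greengard, A. Pataki, M. Spivak, *Rapid solution of the cryo-EM reconstruction problem by frequency marching*, SIAM J. Imaging Sci. 10 (2017).
3. J. Chang, T. Lyons, *Insertion algorithm for inverting the signature of a path*, arXiv:1907.08423.
4. K.-T. Chen, *Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula*, Ann. of Math. 65 (1957).
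5. T. Cover, J. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
6. D. Donoho, A. Javanmard, A. Montanari, *Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing*, IEEE Trans. Inform. Theory 59 (2013).
7. F. Galuppi, P. Santarsiero, *Rank and symmetries of signature tensors*, arXiv:2407.20405.
8. N. Halko, P.-G. Martinsson, J. Tropp, *Finding structure with randomness*, SIAM Rev. 53 (2011).
9. P. Jain, P. Netrapalli, S. Sanghavi, *Low-rank matrix completion using alternating minimization*, STOC 2013.
10. Y. Le Jan, Z. Qian, *Stratonovich's signatures of Brownian motion determine Brownian sample paths*, arXiv:1102.3601.
11. T. Lyons, W. Xu, *Inverting the signature of a path*, J. Eur. Math. Soc. 20 (2018).
12. T. Ma, J. Shi, D. Steurer, *Polynomial-time tensor decompositions with sum-of-squares*, FOCS 2016.
13. M. Pfeffer, A. Seigal, B. Sturmfels, *Learning paths from signature tensors*, SIAM J. Matrix Anal. Appl. 40 (2019), arXiv:1809.01588.
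14. L. Schmitz, *An efficient algorithm for path recovery from signature tensors*, arXiv:2512.14218.
15. J. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).
16. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
17. A. Wein, *Average-case complexity of tensor decomposition for low-degree polynomials*, arXiv:2211.05274.
18. *Tensor decomposition beyond the spectral threshold*, arXiv:2612.07768.
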